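# The Delay–Success Trade-off in Cascading Bandits with Two-Level Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the two-level cost-aware cascading bandit model for mobility management, a higher measurement cost shortens the examination delay and lowers the handover success rate. We determine the structure of this trade-off when the neighbor cell list holds at most $m$ of the $K$ arms and delay is charged through any convex penalty. We first show that the optimal offline list is obtained by splicing two optimal lists of a smaller problem. As the cost rises, the optimal lists form a chain in the Bruhat order, so no quantile of the delay ever increases. The trade-off curve therefore has at most $(m-1)K-\binom m2+m+1$ vertices, and a matching construction shows that this number is exact for all $K$ and $m$. Convexity cannot be dropped: penalties arbitrarily close to linear can produce $2^{\Omega(\sqrt K)}$ vertices. The offline structure also yields a polynomial-time online algorithm with $\tilde O(\sqrt{KT})$ regret.**

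***Index Terms*—Cascading bandits, examination delay, parametric optimization, mobility management.**

## I. Introduction

Cheng, Huang, Shen and Yang [1] extended the cost-aware cascading bandit (CCB) model [2] to describe a complete handover. A user equipment (UE) measures the base stations (BSs) on a neighbor cell list (NCL) until one passes a threshold. A handover to that BS is then attempted, and it may fail. Varying the measurement cost in simulations, they observed a trade-off between examination delay and success rate [1, Tables I and II].

This trade-off comes from the second level. If all BSs had the same success probability, the best list of each length would be sorted by the probability of passing the threshold. With two levels, a reliable BS may rarely pass, so both the contents and the order of the best list change with the cost. We ask how the list changes, and how many lists are needed to cover the whole trade-off.

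For unlimited lists and mean delay, the index rule of [1] gives the answer. It fails once the NCL has a limited size or long delays are penalized more heavily. With a size limit, a single optimal list can be found by dynamic programming [3], [4], and the optimal sets are nested in the limit [4]–[6]. The effect of an outside option on related portfolio choices is studied in [7], and search with non-additive costs in [8]. These results do not count the lists on the trade-off. General bounds for parametric dynamic programs are quasi-polynomial [9], and this is tight for shortest paths [10]. To our knowledge, no polynomial bound was known here, even for mean delay with a size limit.

Our contributions are as follows. First, for every convex delay penalty, we identify a splicing structure in the optimal offline policy and prove that the optimal list moves monotonically with the cost. Second, we find the exact maximum number of vertices of the trade-off curve. Third, we show that this number becomes superpolynomial without convexity. Finally, we combine the offline policy with a standard optimistic analysis to obtain an efficient online algorithm.

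## II. Two-Level CCB Model with a Delay Penalty

There are $K$ arms (e.g., BSs), independent of each other and over time. When examined, arm $i$ passes the threshold with probability $p_i\in(0,1)$. The examination then stops, and the second action (e.g., a handover request) succeeds with probability $q_i$. We write $a_i:=p_iq_i$ and label the arms so that
$$p_1\le p_2\le\dots\le p_K .$$

A list $I=[I(1),\dots,I(|I|)]$ consists of at most $m\le K$ distinct arms and may be empty. Let $I_{[r]}$ be the set of its first $\min(r,|I|)$ entries. Position $r\le |I|$ is examined with probability $\rho_r(I):=\prod_{l<r}(1-p_{I(l)})$.

The *delay* is the number of arms examined. A delay of $n$ incurs the penalty $d_1+\dots+d_n$, where $d_r\ge0$. The penalty is *convex* if $d_1\le\dots\le d_m$. Examples are the delay itself ($d_r\equiv1$, as in [1]), its square, and its excess over a target. The success rate and expected penalty are
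$$S(I):=\sum_{r=1}^{|I|}\rho_r(I)\,a_{I(r)},\qquad D(I):=\sum_{r=1}^{|I|}\rho_r(I)\,d_r. \tag{1}$$

The *trade-off curve* gives the largest success rate achievable by a random list under a bound on the expected penalty. Its *vertices* correspond to the linear pieces of
$$V^*(c):=\max_I\{S(I)-cD(I)\},\qquad c>0,$$
where $c$ is the price of delay. More generally, for position costs $g=(g_1,g_2,\dots)$, define the expected net reward
$$V_g(I):=\sum_{r=1}^{|I|}\rho_r(I)\,(a_{I(r)}-g_r).$$
Then $S-cD=V_g$ with $g=cd$.

Section III allows arbitrary real $a_i$. The arm-specific costs $c_i$ of [1] are thus covered by taking $a_i=p_iq_i-c_i$.

## III. Optimal Offline Policy

Algorithm 1 adds the arms in decreasing order of $p_i$. The list $I^{i,t}$ uses arms $i,\dots,K$ and is intended for positions $t+1,\dots,m$.

> **Algorithm 1** Splicing
>
> **Input:** $(p_i,a_i)_{i\le K}$ and $g_1\le\dots\le g_m$.
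>
> **Initialization:** All $I^{K+1,t}$ and all $I^{i,m}$ are empty.
>
> **for** $i=K,\dots,1$ and $t=0,\dots,m-1$ **do**
> 1. Let $J=I^{i+1,t}$ and $J^+=I^{i+1,t+1}$.
> 2. The candidates are $J$ and, for each $1\le k\le\min(|J|,|J^+|)+1$ with $J_{[k-1]}=J^+_{[k-1]}$, the splice
> $$[J(1),\dots,J(k-1),\ i,\ J^+(k),\dots,J^+(|J^+|)].\tag{2}$$
> 3. Let $I^{i,t}$ be the best candidate under the costs $(g_{t+1},\dots,g_m)$. Break ties in favor of $J$, then of larger $k$.
>
> **end for**
>
> **Output:** $I^{1,0}$.

**Theorem 1** *Algorithm 1 returns a list maximizing $V_g$, using $O(Km^2)$ arithmetic operations.*

Let $n_I(r,v):=|I_{[r]}\cap\{1,\dots,v\}|$. This counts how many of the $v$ arms least likely to pass are in the first $r$ positions.

**Theorem 2** *Let $g$ and $g'$ be nondecreasing, with $g\le g'$ entrywise. Let $I$ and $I'$ be the corresponding outputs of Algorithm 1. Then*
$$n_{I'}(r,v)\le n_I(r,v)\quad\text{for all } r,v. \tag{3}$$
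*In particular, the delay under $I'$ is stochastically no larger than the delay under $I$.*

For permutations, (3) is the Bruhat order. Comparing objective values at two prices shows only that the expected penalty cannot rise with the price. Theorem 2 controls every prefix of the list and every tail probability of the delay.

The proofs have three parts. Part I shows that the arm with the smallest $p_i$ separates the other arms by a threshold, in the spirit of Lawler's decomposition for scheduling [11]. Part II shows that this separation survives when that arm is deleted. Part III derives both theorems.

**Part I: Separating the arms.** We work with a larger class of instances $(A,g)$. Here $A$ is a finite set of arms with $p_j\in(0,1)$ and real rewards $a_j$. The sequence $g$ is infinite, nondecreasing and possibly negative, and lists may have any length. The limit $m$ is recovered by setting all $g_r$ with $r>m$ equal to one sufficiently large constant. Write $g^+:=(g_2,g_3,\dots)$, so that $g^+\ge g$.

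**Lemma 1** *Let $I$ be optimal and put $\theta_r:=(a_{I(r)}-g_r)/p_{I(r)}$. Then $\theta_1\ge\dots\ge\theta_{|I|}\ge0$. If $i=I(k)$ and $p_j\ge p_i$, then*
$$b_j:=a_j-a_i-\theta_k(p_j-p_i)$$
*is nonnegative when $j$ precedes $i$, and nonpositive when $j$ follows $i$ or is unlisted.*

*Proof:* Let $x=I(r)$ and $y=I(l)$ with $r<l$, and let $\kappa=\prod_{u=r+1}^{l}(1-p_{I(u)})$. Given that position $r+1$ is reached, positions $r+1,\dots,l$ earn $(1-\kappa)z$, where $z$ is a convex combination of $\theta_{r+1},\dots,\theta_l$.

After $x$ and $y$ are exchanged, these positions earn $(1-\kappa)z+\kappa(a_x-a_y)/(1-p_y)$. Positions beyond $l$ are unaffected. The total change in value is therefore
$$\rho_r(I)(1-\kappa)\,[\,a_y-a_x-z(p_y-p_x)\,]\le0. \tag{4}$$

For $l=r+1$, this gives $a_x-p_x\theta_{r+1}\ge g_{r+1}\ge g_r$, so $\theta_r\ge\theta_{r+1}$. Also $\theta_{|I|}\ge0$, since the last arm could be dropped.

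If $j$ follows $i$, then $z\le\theta_k$, and (4) gives $b_j\le0$. If $j$ precedes $i$, then $z\ge\theta_k$, and (4) gives $b_j\ge0$. If $j$ is unlisted, replacing $i$ by $j$ shows that $a_j-a_i\le w(p_j-p_i)$, where $w$ is the conditional value of the list after position $k$. Since $w\le\theta_k$, we get $b_j\le0$. ∎

**Part II: Deleting the separating arm.** Fix a countable field $F\subset\mathbb R$ containing all probabilities $p_j$ and all costs under consideration. Call an instance *generic* if $1$ and the rewards $a_j$ are linearly independent over $F$. Generic reward vectors are dense.

Distinct lists give the arms distinct vectors of examination probabilities. In a generic instance they therefore have distinct values. Let $\sigma(A,g)$ be the unique optimal list. Let $\pi_j(A,g)$ be the position of arm $j$ in it, with $\pi_j=\infty$ if $j$ is unlisted.

**Lemma 2** *Let $(A,g)$ be generic and let $i\in A$ be any arm with the smallest $p_i$. Put $I=\sigma(A,g)$, $k=\pi_i(A,g)$, $J=\sigma(A\setminus\{i\},g)$ and $J^+=\sigma(A\setminus\{i\},g^+)$.*

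*(a) If $k=\infty$, then $I=J$. Otherwise $J_{[k-1]}=J^+_{[k-1]}=I_{[k-1]}$, and $I$ is the splice (2).*

*(b) If $g'\ge g$ is nondecreasing with entries in $F$, then $\pi_i(A,g')\ge k$.*

*(c) For every $r\ge1$, the set $I_{[r]}$ is obtained from $\sigma(A,g^+)_{[r-1]}$ by adding at most one arm.*

*Proof:* We prove the three statements together by induction on $n=|A|$. For $n=0$, only (c) has content, and it is trivial.

We first record two consequences. Statement (a) gives
$$I_{[r]}=\begin{cases}J_{[r]},& r<k,\\ J^+_{[r-1]}\cup\{i\},& r\ge k.\end{cases}\tag{5}$$
Together with (c) for $A\setminus\{i\}$, it also gives, for $j\ne i$,
$$\pi_j(A\setminus\{i\},g)\le\pi_j(A,g)\le\pi_j(A\setminus\{i\},g^+)+1. \tag{6}$$
Indeed, by (a) the middle term equals one of the outer terms, and (c) orders the outer terms. We may thus use (b) and (6) for every generic instance with fewer than $n$ arms.

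*Proof of (a).* The case $k=\infty$ is immediate, so let $k<\infty$. Put $\theta=\theta_k$, $L=I_{[k-1]}$ and $U=A\setminus I_{[k]}$. By Lemma 1, $b_j=a_j-g_k-\theta p_j$ is nonnegative on $L$ and nonpositive on $U$. Also $b_i=0$.

Fix $h\in\{g,g^+\}$ and let $e_r=g_k-h_r$. Then $e_r\ge0$ for $r<k$ and $e_r\le0$ for $r\ge k$. Write $(x)_+=\max(x,0)$ and $(x)_-=\max(-x,0)$. Every list $Z$ satisfies $V_h(Z)=\theta+G(Z)-H(Z)$, where
$$G(Z)=\sum_{r=1}^{|Z|}\rho_r(Z)\big[(b_{Z(r)})_++(e_r)_+\big],$$
$$H(Z)=\sum_{r=1}^{|Z|}\rho_r(Z)\big[(b_{Z(r)})_-+(e_r)_-\big]+\theta\prod_{j\in Z}(1-p_j).$$
We find one list from $L\cup U$ that begins with $L$, maximizes $G$ and minimizes $H$.

*Step 1: $G$ is maximized by an ordering $Z_1$ of $L$.* Appending arms never lowers $G$, so we may assume $U\ne\emptyset$. Replace each arm of $U$ by a copy of $i$. This preserves $(b_j)_+$ and lowers no $\rho_r$, so it does not lower $G$.

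On the resulting $n-1$ arms, $G$ is the net reward of an instance with rewards $b_j$ and nondecreasing costs $-(e_r)_+$. Give the copies small negative rewards that make this instance generic.

Suppose first that only one copy $x$ is available and $h=g$. On orderings of $L\cup\{i\}$, the function $G$ differs from $V_g$ by a constant. It is therefore maximized by the first $k$ entries of $I$, the last of which contributes $b_i+e_k=0$. Any list containing $x$ can be extended to such an ordering. Because $x$ has a negative reward, that list is strictly worse than the first $k-1$ entries of $I$. Hence $x$ is unlisted.

For $h=g^+$ the costs are at least as large, so $x$ is again unlisted by (b). Now add the other copies one at a time. The left inequality in (6) shows that $x$ stays unlisted, and this applies to every copy. Letting the perturbation vanish proves the claim.

*Step 2: For some list $Z_2$ from $U$, every ordering of $L$ followed by $Z_2$ minimizes $H$.* This is trivial if $k=1$, so let $k\ge2$. Obtain $Z'$ from $Z$ by replacing each arm of $L$ with a copy of $i$. Every factor $(1-p_j)/(1-p_i)$ is at most one, so
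$$H(Z)\ge H(Z')\prod_{j\in L}\frac{1-p_j}{1-p_i}.$$
Equality holds when $Z$ begins with all of $L$, because the terms with $r<k$ then vanish. It suffices to show that some minimizer of $H(Z')$ begins with all $k-1$ copies.

Now $\theta-H(Z')$ is the net reward of an instance with $n-1$ arms, the original rewards, and costs $\bar h_r=\max(h_r,g_k)$. Perturb the rewards of the copies slightly to make it generic.

Under the costs $(g_k,g_{k+1},\dots)$, the unique optimal list from $U\cup\{i\}$ is the tail of $I$, which starts with $i$. The same holds with a slightly perturbed copy $x$ in place of $i$. Since $(\bar h_{k-1},\bar h_k,\dots)\le(g_k,g_{k+1},\dots)$, statement (b) gives
$$\pi_x\big(U\cup\{x\},(\bar h_{k-1},\bar h_k,\dots)\big)=1.$$
Apply the right inequality in (6) once for each of the other $k-2$ copies. With all copies available and costs $\bar h$, the position of $x$ is then at most $k-1$. This holds for every copy, so the copies fill the first $k-1$ positions. Letting the perturbation vanish proves the claim.

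*Step 3: Combining the two.* Appending $Z_2$ to $Z_1$ leaves $G$ unchanged, so this concatenation maximizes $V_h$. By uniqueness, both $J$ and $J^+$ begin with the set $L$.

The first $k-1$ entries of $I$ and of $J$ are both the best ordering of $L$ under $g$. The entries of $I$ after $i$, and those of $J^+$ after $L$, are both the best list from $U$ under $(g_{k+1},g_{k+2},\dots)$. Hence $I$ is the splice (2).

*Proof of (b).* Let $g^t=g+t(g'-g)$ for $t\in[0,1]$. List values are affine in $t$, and the instance is generic at rational $t$. Ties therefore occur at only finitely many $t$.

Suppose (b) fails. Then at some $\tau$ the optimal list changes from a list $I^0$ to a list $I^1$, with arm $i$ in positions $k_0>k_1$ respectively.

Arm $i$ has different examination probabilities in these lists. This is clear if $k_0=\infty$. Otherwise, Lemma 1 and genericity show that its two sets of predecessors have the form $\{j:a_j-a_i>\theta(p_j-p_i)\}$. Such sets are nested, and here their sizes differ.

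Solving the tie between $I^0$ and $I^1$ thus expresses $\tau$ as an $F$-linear combination of $1$ and the rewards, with a nonzero coefficient on $a_i$. A tie between two lists that omit $i$ would give this coefficient the value zero. Hence the optimal lists from $A\setminus\{i\}$ under $g^t$ and $(g^t)^+$ do not change at $\tau$. Call them $J$ and $J^+$.

By (a), and by (c) for $A\setminus\{i\}$, we have $|I^0|\le|J^+|+1=|I^1|$. For $r<|I^0|$, equation (5) gives $I^0_{[r]}=I^1_{[r]}$ unless $k_1\le r<k_0$. In that case, for some arm $j$,
$$I^0_{[r]}=J^+_{[r-1]}\cup\{j\},\qquad I^1_{[r]}=J^+_{[r-1]}\cup\{i\}.$$
Since $p_j\ge p_i$, every position is at least as likely to be examined under $I^1$ as under $I^0$. Thus $V_{g^t}(I^1)-V_{g^t}(I^0)$ is nonincreasing in $t$, which contradicts the change at $\tau$.

*Proof of (c).* Let $k^+=\pi_i(A,g^+)$, so that $k^+\ge k$ by (b). Let $J^{++}=\sigma(A\setminus\{i\},(g^+)^+)$. By (5), the two sets to be compared are:

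| Range | $I_{[r]}$ | $\sigma(A,g^+)_{[r-1]}$ |
|---|---|---|
| $r<k$ | $J_{[r]}$ | $J^+_{[r-1]}$ |
| $k\le r\le k^+$ | $J^+_{[r-1]}\cup\{i\}$ | $J^+_{[r-1]}$ |
| $r>k^+$ | $J^+_{[r-1]}\cup\{i\}$ | $J^{++}_{[r-2]}\cup\{i\}$ |

The middle case is immediate. The other two follow from (c) for $A\setminus\{i\}$. ∎

**Part III: Completing the proofs.** For generic rewards, Lemma 2(a) and induction show that every $I^{i,t}$ is optimal for its subproblem. The prefix values of $J$, the suffix values of $J^+$ and the common prefix sets take $O(m)$ operations per pair $(i,t)$. This gives the running time.

For arbitrary rewards, replace $a_j$ by $a_j-\epsilon_j$, where $1\gg\epsilon_1\gg\dots\gg\epsilon_K>0$ make the instance generic. Among the candidates for $I^{i,t}$, the examination probability of $i$ strictly decreases with $k$ and is zero for $J$. The perturbation therefore breaks ties exactly as Algorithm 1 does, and the output is unchanged. Letting the perturbation vanish proves Theorem 1.

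One perturbation serves any finite family of cost sequences, so it suffices to prove Theorem 2 for generic rewards. We use downward induction on $i$, with $A=\{i,\dots,K\}$. For $v<i$ both sides of (3) vanish. For $v\ge i$, equation (5) gives
$$n_I(r,v)=\begin{cases}n_J(r,v),& r<k,\\ 1+n_{J^+}(r-1,v),& r\ge k.\end{cases}$$
By induction, both expressions are nonincreasing in $g$. The first is at most the second by Lemma 2(c), and $k$ is nondecreasing in $g$ by Lemma 2(b). This proves (3).

Taking $v=K$ gives $|I'|\le|I|$. For $r\le|I'|$, the sorted labels in $I'_{[r-1]}$ dominate those in $I_{[r-1]}$, so $\rho_r(I')\le\rho_r(I)$. These are the probabilities that the delay is at least $r$. This completes the proof of Theorem 2. ∎

## IV. Size of the Trade-off

### A. Upper Bound

Define
$$\nu(K,m):=(m-1)K-\binom m2+m+1.$$

**Theorem 3** *For every convex penalty, the trade-off curve has at most $\nu(K,m)$ vertices.*

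We use one standard fact about the Bruhat order [12, Sec. 2.1]: if distinct permutations $I$ and $I'$ of $\{1,\dots,K\}$ satisfy (3), then $I'$ has strictly more inversions than $I$.

For a list $I$, consider the pairs $(r,j)$ with $r\le|I|$ and $j\notin I_{[r-1]}$. Let $\ell(I)$ count those with $j\ge I(r)$, and let $\operatorname{inv}(I)$ count those with $j<I(r)$. Then
$$\ell(I)+\operatorname{inv}(I)=\sum_{r=1}^{|I|}(K-r+1). \tag{7}$$
Appending an arm strictly increases $\ell$.

**Lemma 3** *If distinct lists $I$ and $I'$ satisfy (3), then $\ell(I')<\ell(I)$.*

*Proof:* Let $z=|I'|\le|I|$. Truncating $I$, we may assume that both lists have length $z$ and are distinct.

Extend each list to a permutation by appending the missing arms in increasing order. The permutations have $\operatorname{inv}(I)$ and $\operatorname{inv}(I')$ inversions. For $r>z$, their counting functions equal $\min\{v,n(z,v)+r-z\}$, so they still satisfy (3). Hence $\operatorname{inv}(I')>\operatorname{inv}(I)$, and (7) gives the claim. ∎

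*Proof of Theorem 3:* Choose a price in the interior of each linear piece of $V^*$. Algorithm 1 returns distinct lists at these prices. By Theorem 2 and Lemma 3, these lists have distinct values of $\ell$.

As in Part III, they are also the optimal lists for one generic perturbation of the rewards. Let $b$ be the arm with the largest perturbed reward. Every nonempty optimal list $I$ contains $b$, since otherwise replacing its last arm by $b$ would improve it.

Each $j\ge b$ contributes to $\ell(I)$: at its own position if it precedes $b$, and at the position of $b$ otherwise. Thus $\ell(I)\ge K-b+1$.

Now extend $I$ to length $m$. At least $b-m$ arms with labels below $b$ remain unlisted, and each contributes to $\operatorname{inv}$. By (7),
$$K-b+1\le\ell(I)\le mK-\binom m2-(b-m).$$
This range contains $\nu(K,m)-1$ integers. The empty list accounts for at most one more vertex. ∎

Remark: The intersection method of [13] finds all pieces of a convex piecewise linear function on an interval with $O(1)$ optimization calls per piece. The trade-off over any price interval can therefore be computed in $O(K^2m^3)$ operations.

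### B. Lower Bound

We use the following observation twice. If the sets of optimal lists at $N$ prices are pairwise disjoint, then no two of the prices lie on the same linear piece. The curve then has at least $N$ vertices.

**Theorem 4** *For all $1\le m\le K$, some instance with $d_r\equiv1$ has $\nu(K,m)$ vertices.*

*Proof:* Let $x_j=2^{-j-1}$, so that all pairwise midpoints are distinct. For small $\epsilon>0$, set
$$p_j=1-\epsilon x_j,\qquad a_j=\tfrac12(1-\epsilon x_j^2).$$
Then $q_j=a_j/p_j\in(0,1)$.

Fix $y\in(0,\frac12)$ that is not a midpoint, and let $c=\frac12-y$. For small $\epsilon$ every $a_j$ exceeds $c$, so optimal lists have length $m$. Such a list has value
$$y+\frac12\sum_{r=1}^{m-1}\epsilon^r\Big(\prod_{l<r}x_{I(l)}\Big)\big[y^2-(x_{I(r)}-y)^2\big]+O(\epsilon^m).$$
For small $\epsilon$, the coefficients are maximized lexicographically. Every optimal list therefore begins with the $m-1$ arms whose points $x_j$ are nearest to $y$, in order of distance.

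When $y$ crosses the midpoint of $x_i$ and $x_j$, these two points exchange the distance ranks $|i-j|$ and $|i-j|+1$. The sequence of the $m-1$ nearest points thus changes exactly when $|i-j|\le m-1$. Each sequence occurs on an interval of $y$, so the number of sequences is
$$1+\sum_{k=1}^{m-1}(K-k)=\nu(K,m)-m.$$
Choose one $y$ for each sequence, and take $\epsilon$ small enough for all of them.

Finally, for each $z=0,\dots,m-1$, choose a price that is below exactly $z$ of the $a_j$ and above the others. By Lemma 1, only those $z$ arms can be listed. All of them are listed, because there is room. These $m$ prices give $m$ further vertices. ∎

Theorems 3 and 4 show that $\nu(K,m)$ is the exact maximum. In contrast, if all $q_i$ are equal, the curve has at most $m+1$ vertices, one for each list length.

### C. Non-Convex Penalties

**Theorem 5** *For every $n\ge2$ and $\gamma\in(0,1)$, there is an instance with $K=m=n(n+1)$ and all $d_r\in[1-\gamma,1+\gamma]$ whose trade-off curve has at least $2^n$ vertices.*

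The construction makes the list maximize a concave quadratic in a binary number, a familiar device in parametric lower bounds.

*Proof:* We first construct numbers $y_j>0$, $\alpha_j$ and $\Phi_l$ for the following objective on permutations:
$$f_t(I)=\sum_{l}y_{I(l)}(\Phi_l-tl)-\sum_{l<r}y_{I(l)}\alpha_{I(r)},\qquad t\in[0,1].$$

Divide the positions into $n$ consecutive blocks of length $n+1$. The first and last positions of block $v$ form *bit pair* $v$. For each $u<v$, one interior position of block $u$ and one of block $v$ form *link pair* $uv$. Each interior position is used once. Number all pairs by $P=1,\dots,K/2$.

Pair $P$ has a light arm with $y=P$ and a heavy arm with $y=P+\delta_P$. For bit pair $v$, take $\delta_v=2^{-v}$. For a link pair, take $\delta_P=\eta\in(0,1)$. The heavy arm of link $uv$ has $\alpha=\delta_u$, and all other arms have $\alpha=0$.

Set $\Phi=BP$ at the later position of pair $P$, and $\Phi=BP+\phi_P/\delta_P$ at the earlier one. For large $B$, the rearrangement inequality forces every maximizer of $f_t$ to place each pair's arms in that pair's positions. Let $x_P=1$ if the heavy arm comes first, and $x_P=0$ otherwise.

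Up to terms independent of $x$, bit pair $v$ contributes $x_v(\phi_v+nt\delta_v)$ to the first sum, and a link pair contributes $x_P\phi_P+O(\eta)$. The total $y$ ahead of an interior position $l$ of block $u$ is $C_l+\delta_ux_u+O(\eta)$, where $C_l$ does not depend on $x$ or $\eta$. The implied constants depend only on $n$.

For link $P=uv$ with positions $l<l'$, choose $\phi_P=\delta_u(C_l-C_{l'})$. Up to a constant and $O(\eta)$, its total contribution is then
$$-\delta_u\,[\,x_P\delta_ux_u+(1-x_P)\delta_vx_v\,].$$
The maximum of this over $x_P$ is $-\delta_u\delta_vx_ux_v$.

For bit pairs, choose $\phi_v=-\delta_v^2/2$, and put $X=\sum_v2^{-v}x_v$. After maximizing over the links,
$$f_t=\text{const}(t)+ntX-X^2/2+O(\eta).$$
Choose $\eta$ small and then $B$ large. For each of the $2^n$ values $X_0$ of $X$, every maximizer at $t=X_0/n$ has $X=X_0$.

It remains to realize $f_t$ in the model. With $\Phi_0=0$, set
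$$p_j=\epsilon y_j,\quad a_j=\mu(M+\alpha_j+\Theta p_j),\quad d_r=1+\frac{\Phi_{r-1}-\Phi_r}{M},\quad c=\mu(M+t).$$
The term $\Theta p_j$ contributes equally to all lists of length $K$. For these lists, expanding $\rho_r=1-\epsilon\sum_{l<r}y_{I(l)}+O(\epsilon^2)$ gives
$$S(I)-cD(I)=\text{const}(t)+\mu\epsilon\,\big[f_t(I)+O(1/M)+O(\epsilon)\big],$$
where the errors do not depend on $\Theta$ or $\mu$.

Choose $M$ large and $\epsilon$ small. Then $|d_r-1|\le\gamma$, and at each of the $2^n$ values of $t$, every best list of length $K$ maximizes $f_t$. Next choose $\Theta$ so large that $a_j>cd_r$ for all $j$, $r$ and $t\in[0,1]$. All optimal lists then have length $K$. Finally choose $\mu>0$ so small that $q_j=a_j/p_j\le1$. The sets of optimal lists at the $2^n$ prices are pairwise disjoint. ∎

## V. Online Algorithm

Suppose now that $p_i$ and $q_i$ are unknown and the convex penalty is known. Before step $t$, a price $c_t\ge0$ is revealed (e.g., according to the speed of the UE). The regret over $T\ge2$ steps is
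$$R(T):=\mathbb E\sum_{t=1}^T\big[V^*(c_t)-S(I_t)+c_tD(I_t)\big].$$
The analysis below follows the usual variance-aware approach for cascades [14], [15]. The new ingredient is that Theorem 1 solves the optimistic problem exactly in polynomial time.

Let $f_i=p_i(1-q_i)$ and $\Lambda=\log(4KT^2)$. After $N_i$ examinations of arm $i$, let $\hat a_i$ and $\hat f_i$ be the fractions that ended in a successful and a failed handover. With $u_i=\sqrt{\Lambda/N_i}$, define
$$\tilde a_i=\min\Big\{(\sqrt{\hat a_i}+u_i)^2,\ 1-\tfrac1T\Big\},\qquad \tilde f_i=\min\Big\{\big(\sqrt{\hat f_i}-u_i\big)_+^2,\ 1-\tfrac1T-\tilde a_i\Big\}.$$
For $N_i=0$, take $\tilde a_i=1-1/T$ and $\tilde f_i=0$. In each step, sort the arms by $\tilde p_i=\tilde a_i+\tilde f_i$ and play the output of Algorithm 1 for $(\tilde p,\tilde a)$ and the costs $c_td$.

**Theorem 6** *For every price sequence, $R(T)\le8\sqrt{KT\Lambda}+O(K\Lambda\log T)$.*

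*Proof:* The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound, with probability at least $1-1/T$, both $|\sqrt{\hat a_i}-\sqrt{a_i}|$ and $|\sqrt{\hat f_i}-\sqrt{f_i}|$ are at most $u_i$ for all arms and steps.

By Lemma 1, every listed position costs at most one. The regret per step is thus at most $m+1$, and the failure event contributes at most $m+1$ in total.

When the confidence bounds hold,
$$-1/T\le\tilde a_i-a_i\le\xi_i,\qquad 0\le f_i-\tilde f_i\le\xi_i+1/T,$$
where $\xi_i=\min\{1,4u_i\sqrt{p_i}+4u_i^2\}$.

Let $w_r$ be the conditional value of a list after position $r$, and let tildes denote the optimistic model. Telescoping gives
$$\tilde V(I)-V(I)=\sum_r\tilde\rho_r\big[(\tilde a_{I(r)}-a_{I(r)})(1-w_r)+(f_{I(r)}-\tilde f_{I(r)})w_r\big].$$
The same identity holds with $(\rho_r,\tilde w_r)$ in place of $(\tilde\rho_r,w_r)$. The conditional values of a list lie in $[0,1]$ in any model for which it is optimal.

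Apply the first form to the true optimal list and the second to $I_t$. The regret in step $t$ is then at most $2m/T+\sum_r\rho_r(I_t)\xi_{I_t(r)}$. Summing over the examinations of each arm,
$$R(T)\le8\,\mathbb E\sum_i\sqrt{\Lambda p_iN_i}+O(K\Lambda\log T),$$
where $N_i$ now denotes the final count. The quantity $\mathbb E\sum_ip_iN_i$ is the expected number of handover attempts, which is at most $T$. The Cauchy–Schwarz inequality completes the proof. ∎

## VI. Numerical Example

We evaluate (1) on the five-arm setting of [1], relabeled as $\mathbf p=[0.1,0.25,0.5,0.75,0.875]$ and $\mathbf q=[0.9,0.45,0.55,0.7,0.75]$. Table I gives the whole trade-off for mean delay and $m=3$.

**TABLE I: Optimal list versus price**

| Price $c$ | List | Delay | Success rate |
|---|---|---|---|
| $(0,\ 0.0108)$ | $[1,5,4]$ | 2.0125 | 0.7397 |
| $(0.0108,\ 0.275)$ | $[5,4,3]$ | 1.1563 | 0.7305 |
| $(0.275,\ 0.525)$ | $[5,4]$ | 1.1250 | 0.7219 |
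| $(0.525,\ 0.6563)$ | $[5]$ | 1 | 0.6563 |
| above $0.6563$ | empty | 0 | 0 |

The first change occurs while arm 1 still has the largest index $q_i-c/p_i$, so the index rule does not predict it. In Algorithm 1, it is the change from splicing arm 1 in front of $J^+=[5,4]$ to keeping $J=[5,4,3]$.

## VII. Conclusion

We have characterized the trade-off between examination delay and success rate in the two-level CCB model. Under any convex penalty, the optimal lists are built by splicing and move along a Bruhat chain as the price rises. The maximum number of vertices is exactly $(m-1)K-\binom m2+m+1$, while an arbitrarily small non-convex departure from a linear penalty can make it superpolynomial. We leave open the size of the trade-off for concave penalties and for measurements whose duration depends on the arm.

## References

[1] D. Cheng, R. Huang, C. Shen, and J. Yang, "Cascading bandits with two-level feedback," in *IEEE International Symposium on Information Theory (ISIT)*, 2022.

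[2] C. Gan, R. Zhou, J. Yang, and C. Shen, "Cost-aware cascading bandits," *IEEE Transactions on Signal Processing*, vol. 68, pp. 3692–3706, 2020.

[3] D. Kempe and M. Mahdian, "A cascade model for externalities in sponsored search," in *Workshop on Internet and Network Economics (WINE)*, 2008, pp. 585–596.

[4] G. Aggarwal, J. Feldman, S. Muthukrishnan, and M. Pál, "Sponsored search auctions with Markovian users," in *Workshop on Internet and Network Economics (WINE)*, 2008.

[5] H. Chade and L. Smith, "Simultaneous search," *Econometrica*, vol. 74, no. 5, pp. 1293–1307, 2006.

[6] N. Chen, A. Li, and S. Yang, "Revenue maximization and learning in product ranking," *arXiv preprint arXiv:2012.03800*, 2020.

[7] S. N. Ali and R. I. Shorrer, "Hedging when applying: Simultaneous search with correlation," *American Economic Review*, 2025.

[8] B. Berger, T. Ezra, M. Feldman, and F. Fusco, "Pandora's problem with combinatorial cost," in *ACM Conference on Economics and Computation (EC)*, 2023.

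[9] D. Gusfield, "Sensitivity analysis for combinatorial optimization," Ph.D. dissertation, University of California, Berkeley, 1980.

[10] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, University of Michigan, 1983.

[11] E. L. Lawler, "A 'pseudopolynomial' algorithm for sequencing jobs to minimize total tardiness," *Annals of Discrete Mathematics*, vol. 1, pp. 331–342, 1977.

[12] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*. Springer, 2005.

[13] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *Journal of the ACM*, vol. 23, no. 4, pp. 619–635, 1976.

[14] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *Advances in Neural Information Processing Systems*, 2017.

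[15] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant, "Minimax regret for cascading bandits," in *Advances in Neural Information Processing Systems*, 2022.
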